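# On pollution-free B-spline collocation for Riesz fractional equations and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Dirichlet problem for the Riesz derivative of order $\alpha\in(1,2)$ on an interval, discretized by collocation with maximally smooth splines of degree $p\ge2$ on $n$ uniform cells of size $h$. Mazza, Donatelli, Manni and Speleers observed that, for smooth *solutions*, collocation at the Greville abscissae has order $r=p+1-\alpha$ for odd $p$ and $r=p+2-\alpha$ for even $p$. Smooth *data*, however, produce endpoint singularities, and these limit the Galerkin method on the same space to first order even in the interior. We show that this pollution can be removed by the position of the collocation points alone. Moving a fixed number of points near each endpoint gives, for all smooth data and large $n$, the error bound $Ch^r(h+\mathrm{dist})^{\alpha/2-r}$, where dist is the distance to the boundary. We also prove two lower bounds. Almost every displacement of the first $p$ points gives interior order at most one, and no relocation of $n^{o(1)}$ points gives an interior order above $r$ for all smooth data. The new points depend on $p$ and $\alpha$, and are obtained by an existence argument.

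## 1 Introduction

Fractional diffusion operators are non-local, so their discretization leads to dense matrices. On uniform grids these matrices are essentially Toeplitz, and many fast solvers rely on this structure. On the other hand, uniform grids resolve boundary singularities poorly. We study how much accuracy B-spline collocation can deliver while the knots remain uniform. The model problem is

$$
\frac{\mathrm d^\alpha u}{\mathrm d|x|^\alpha}=s\ \text{ in }\Omega=(0,1),\qquad u=0\ \text{ in }\mathbb R\setminus\Omega,\qquad 1<\alpha<2. \tag{1.1}
$$

The approximation $u_n$ is a $C^{p-1}$ spline of degree $p\ge2$ with mesh size $h=1/n$. It vanishes at $0$ and $1$ and satisfies the equation at $n+p-2$ points.

Mazza, Donatelli, Manni and Speleers [11] took these points to be the Greville abscissae and determined the spectral symbol of the matrices. Their experiments with smooth solutions indicate the order

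$$
r=q-\alpha,\qquad q=\begin{cases}p+1,&p\text{ odd},\\ p+2,&p\text{ even}.\end{cases}
$$

For a smooth source $s$, the solution typically behaves like $x^{\alpha/2}$ at the origin [2, 8]. The error near the endpoints is then at least of size $h^{\alpha/2}$, and it pollutes the whole interval: the Galerkin method is only of first order in the interior (see [4, 7] and Proposition 6.1). The usual remedies are graded meshes [1], weighted bases [2, 6], correction terms in the tradition of [10], and extrapolation [9]. Non-uniform knots are also the remedy proposed in [11]. For smooth solutions, it is known that the order of collocation can be raised by other points [13] or by quadrature modifications [15]. We know of no earlier result in which the position of the points compensates for the singularity.

For every $p\ge2$ and $\alpha\in(1,2)$, for smooth $s$ and large $n$, we prove the following.

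- **(a)** One can move at most $p-1+\frac12(q-1)(q-2)$ Greville points at each end, independently of $s$ and within $O(h)$ of the endpoint, so that the order is $r$ in the interior and for all smooth functionals (Theorem 5.4). The knots, the trial space, the equation and the spectral symbol are unchanged.
- **(b)** For almost every displacement of the first $p$ points at each end, the interior order is at most one whenever the term $x^{\alpha/2}$ is present (Theorem 6.2).
- **(c)** If at most $K\le cn$ points are moved, anywhere in $\Omega$, the worst-case error on any interior interval over $\|s\|_{C^k}\le1$ is at least $ch^rK^{r-\alpha-k}$ (Theorem 6.3).

Thus the orders observed in [11] extend from smooth solutions to all smooth data, and they are optimal for methods that move a bounded number of points.

The pollution turns out to be governed by finitely many moments of a half-line problem. To control them, we take a collocation point many cells away from the boundary and put it very close to a knot some distance further on. There the two leading terms of the residual are comparable, so tiny displacements have a large effect. In a scaling limit, cancelling the moments becomes a bivariate polynomial interpolation problem. The other tools are classical: Fourier analysis of spline collocation [14], Wiener–Hopf factorization and the reduction of stability to half-line problems [5], and the Poincaré–Miranda theorem [12].

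The paper is organized as follows. Section 2 collects preliminaries, and Section 3 treats the half-line. Section 4 contains the stability and error estimates, and Section 5 the construction of the points. The lower bounds are in Section 6, and Section 7 concludes.

## 2 Preliminaries

We fix $p$ and $\alpha$, and set

$$
\sigma=\alpha/2,\qquad m=q-3,\qquad \lambda=p+2-\alpha,\qquad M=2q.
$$

Note that $2<r<p+1$, $r\notin\mathbb Z$, and $1\le m<\lambda-1$. Constants never depend on $n$.

### 2.1 The fractional operator

On functions extended by zero, the operator in (1.1) is the Fourier multiplier $|\xi|^\alpha$, that is,

$$
\mathcal AF(x)=c_\alpha\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{F(x)-F(y)}{|x-y|^{1+\alpha}}\,\mathrm dy .
$$

For each $\delta>0$,

$$
|\mathcal AF(x)|\le C_\delta\Big(\|F\|_{W^{2,\infty}(x-\delta,x+\delta)}+\int\frac{|F(y)|\,\mathrm dy}{(1+|x-y|)^{1+\alpha}}\Big). \tag{2.1}
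$$

Put $\varphi_k(x)=x_+^{\sigma+k}$. We use three known facts.

- $\mathcal A\varphi_0=0$ on $(0,\infty)$.
- If $s\in C^\infty[0,1]$, then $u=(x(1-x))^\sigma v$ with $v\in C^\infty[0,1]$ [2, 8].
- If also $s\ge0$ and $s\not\equiv0$, then $v(0)>0$, by the explicit Green function [3].

### 2.2 B-splines and collocation patterns

We measure lengths in units of $h$ and write $U(x)=u(hx)$, $U_n(x)=u_n(hx)$ and $d(x)=\min(x,n-x)$. Let $\mathbb S_n$ be the trial space on $[0,n]$ and $\mathbb S_+$ its analogue on $[0,\infty)$, both extended by zero. The knots are the integers.

Let $\phi$ be the centred cardinal B-spline of degree $p$, and put

$$
x_i=i+\tfrac{p+1}2,\qquad B_i=\phi(\cdot-x_i),\qquad Bc=\sum_ic_iB_i .
$$

We call the $x_i$ *lattice points*. The B-spline basis of $\mathbb S_+$ consists of $p-1$ boundary B-splines and the $B_i$, $i\ge0$. Its Greville abscissae are $p-1$ boundary points followed by $x_0,x_1,\dots$. We use freely the local equivalence between the maximum norm of a spline and that of its coefficients.

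**Definition 2.1.** A *pattern* $X$ is obtained from $\{x_i:i\ge0\}$ by removing the points with index in a finite set $Y$ and adding a set $Z\subset(0,\infty)$ of $|Y|+p-1$ points. It is *regular* if zero is the only bounded $w\in\mathbb S_+$ with $\mathcal Aw=0$ on $X$. For large $n$, the associated collocation set $X_n$ consists of $X\cap(0,n/2]$ and its mirror image in $n/2$. It has $n+p-2$ points.

### 2.3 The symbol and its factorization

For $|\theta|<2\pi$, Poisson summation gives

$$
\sum_{j\in\mathbb Z}e^{\mathrm i\theta x_j}\mathcal AB_j(x)=e^{\mathrm i\theta x}\widehat\phi(\theta)\big(|\theta|^\alpha+\theta^{p+1}H(\theta,x)\big),\quad H(\theta,x)=\sum_{l\ne0}\frac{|\theta+2\pi l|^\alpha e^{2\pi\mathrm ilx}}{(\theta+2\pi l)^{p+1}}. \tag{2.2}
$$

The function $H$ is analytic in $\theta$. Define real functions $C_a,S_a$ by $C_a(x)+\mathrm iS_a(x)=\sum_{l\ge1}(2\pi l)^{-a}e^{2\pi\mathrm ilx}$. At $\theta=0$,

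$$
(H,\partial_\theta H)=\begin{cases}\big(2C_{\lambda-1},\,-2\mathrm i(\lambda-1)S_\lambda\big),&p\text{ odd},\\ \big(2\mathrm iS_{\lambda-1},\,-2(\lambda-1)C_\lambda\big),&p\text{ even}.\end{cases} \tag{2.3}
$$

The symbol $f=f^{p,\alpha}$ of [11] has Fourier coefficients $f_k=\mathcal A\phi(k)$. Taking $x=x_0$ in (2.2) and (2.3), we get

$$
f(\theta)=\widehat\phi(\theta)\big(|\theta|^\alpha+\theta^q(c_f+O(\theta))\big),\qquad c_f>0, \tag{2.4}
$$

where the last bracket is analytic. By [11, Corollary 5.4], $f>0$ on $[-\pi,\pi]\setminus\{0\}$. Hence $f=f^\circ f^*$, where $f^\circ=|1-e^{\mathrm i\theta}|^\alpha$, and $f^*$ is even and positive with $f^*(0)=1$.

Let $\nabla c_i=c_i-c_{i-1}$. Denote by $\mathcal S^a$ the class of sequences supported in $\mathbb N_0$ such that $|\nabla^Jc_i|\le C_J(1+i)^{a-J}$ for all $J\ge0$. For $a,b\ne-1$,

$$
\mathcal S^a*\mathcal S^b\subset\mathcal S^{\max(a,b,a+b+1)}. \tag{2.5}
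$$

To see this at the index $i$, split the first factor by a smooth cutoff that equals $1$ on $[0,i/3]$ and $0$ beyond $2i/3$. For the inner piece, put the differences on the second factor. For the outer piece, put them on the piece itself.

**Lemma 2.2.** *There is a real $f^+\in\mathcal S^{-1-\sigma}$ with $f_k=\sum_jf^+_{j+k}f^+_j$. Its convolution inverse $\gamma$ lies in $\mathcal S^{\sigma-1}$, and $\gamma_i\sim i^{\sigma-1}/\Gamma(\sigma)$. The Fourier coefficients of $1/f^*$ are $O(|k|^{-3})$.*

*Proof.* By (2.4), the functions $\log f^*$ and $1/f^*$ are smooth away from $0$, with $J$-th derivatives $O(1+|\theta|^{r-J})$. Since $r>2$, their Fourier coefficients of non-negative index form sequences in $\mathcal S^{-3}$. Let $l_k$ be those of $\log f^*$.

The proof of (2.5) shows that each norm $\max_{j\le J}\sup_i(1+i)^{3+j}|\nabla^jc_i|$ is submultiplicative up to a constant. So the Taylor coefficients of $E(z)=\exp(l_0/2+\sum_{k\ge1}l_kz^k)$ and of $1/E$ lie in $\mathcal S^{-3}$. Let $f^+$ and $\gamma$ be the coefficients of $(1-z)^\sigma E$ and of its reciprocal. The claims follow from (2.5) and $E(1)=1$. ∎

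Dominated convergence also gives

$$
(\gamma*g)_i=\gamma_i\Big(\sum_jg_j+o(1)\Big),\qquad g\in\mathcal S^b,\ b<-1. \tag{2.6}
$$

### 2.4 A quasi-interpolant

Let $\Theta$ be a finite combination of integer shifts of the centred B-spline of degree $M$ such that $\widehat\Theta\widehat\phi=1+O(\xi^M)$. Put $Q_0F=\sum_{j\in\mathbb Z}(\Theta*F)(x_j)B_j$. This local operator reproduces polynomials of degree at most $p$. Its transpose reproduces polynomials of degree less than $M$.

Call $F$ *admissible* if it is a continuous compactly supported function plus a combination of $\varphi_0,\dots,\varphi_{q-2}$. Since $q-2\le p$, the function $F-Q_0F$ is bounded, and it stays uniformly bounded when $F$ is cut off smoothly at a large scale. In estimates we may therefore assume that $F$ has compact support.

**Lemma 2.3.** *Let $F$ be admissible, $J\ge0$ and $\ell\ge\ell_0>0$. Suppose that $|F(y)|\le(1+|y-x|/\ell)^q$ for all $y$, and that $|F^{(j)}(y)|\le\ell^{-j}$ for $|y-x|\le\ell$ and $j\le q+J+3$. Then $\rho=\mathcal A(F-Q_0F)$ satisfies $|\rho(x)|\le C$. For large $\ell$:*

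1. *if $F=0$ on $[x-\ell/2,x+\ell/2]$, then $|\rho^{(J)}(x)|\le C\ell^{-\alpha-M-J}$;*
2. *if $x=x_i$, then $|\nabla^J\rho(x_i)|\le C\ell^{-q-J}$ and $\rho(x_i)=(-1)^{q/2+1}c_fF^{(q)}(x_i)+O(\ell^{-q-1})$.*

*Proof.* For item 1, move $1-Q_0$ onto the kernel $\partial_x^J|x-y|^{-1-\alpha}$. The result is $O(|x-y|^{-1-\alpha-M-J})$ on the support of $F$, and we integrate. By a smooth cutoff and item 1, the remaining claims reduce to $F$ supported within distance $\max(\ell,C)$ of $x$. The bound $|\rho(x)|\le C$ then follows from (2.1). At lattice points,

$$
\rho(x_i)=\frac1{2\pi}\int\big(|\xi|^\alpha-f(\xi)\widehat\Theta(\xi)\big)\widehat F(\xi)e^{\mathrm i\xi x_i}\,\mathrm d\xi .
$$

By (2.4) the multiplier is $O(|\xi|^q)$ and equals $-c_f\xi^q+O(|\xi|^{q+1})$, on all of $\mathbb R$. Since $\int|\xi|^j|\widehat F|\le C\ell^{-j}$ for $j\le q+J+1$, item 2 follows. ∎

Now let $F$ vanish on $(-\infty,0]$. Define $QF\in\mathbb S_+$ by replacing each $B_j$, $j<0$, in $Q_0F$ by the combination of $B_0,\dots,B_{M-1}$ with the same moments of order less than $M$. For $F$ supported in $[0,n]$, define $Q_nF\in\mathbb S_n$ by doing this at both ends. Subtracting such a combination from each boundary B-spline, we obtain a space $\mathcal N$ of dimension $p-1$ with $\mathbb S_+=\mathcal N\oplus\{Bc\}$.

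The function $QF-Q_0F$ and the elements of $\mathcal N$ have bounded support and $M$ vanishing moments. Every such function $w$ satisfies

$$
|(\mathcal Aw)^{(J)}(x)|\le C\|w\|_\infty|x|^{-1-\alpha-M-J}\qquad\text{for large }|x|. \tag{2.7}
$$

Lemma 2.3 with $\ell=x_i/2$ now gives

$$
\rho_k:=\mathcal A(\varphi_k-Q\varphi_k),\qquad(\rho_k(x_i))_{i\ge0}\in\mathcal S^{\sigma+k-q},\qquad0\le k\le q-2. \tag{2.8}
$$

## 3 Collocation on the half-line

In this section we attach to each regular pattern the moments that govern its pollution error.

**Lemma 3.1.**

1. *Let $\rho\in\mathcal S^a$ with $a<-\sigma$, and put $g_i=\sum_{j\ge0}\gamma_j\rho_{i+j}$ for $i\ge0$. Then $g\in\mathcal S^{a+\sigma}$, and $w=B(\gamma*g)$ satisfies $\mathcal Aw(x_i)=\rho_i$ for $i\ge0$.*
2. *If $c$ is bounded and supported in $\mathbb N_0$, and $\mathcal ABc(x_i)=0$ for $i\ge0$, then $c=0$.*

*Proof.* If $c_i=O(i^b)$ with $b<\sigma$, then

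$$
\mathcal ABc(x_i)=\sum_{j\ge0}f_j^+(f^+*c)_{i+j},
$$

with absolute convergence. In item 1, the bounds on $g$ follow by putting the differences on $\rho$. The sequence $c=\gamma*g$ has the required growth, and $\sum_jf_j^+g_{i+j}=\rho_i$.

In item 2, $g=f^+*c$ is bounded and $\sum_jf_j^+g_{i+j}=0$ for $i\ge0$. Combining these equations with the summable coefficients of $(1-z)^{1-\sigma}/E(z)$ gives $g_i=g_{i+1}$. So $c=\gamma*g$ is a multiple of the unbounded sequence of partial sums of $\gamma$, and hence $c=0$. ∎

Every $w\in\mathbb S_+$ can be written uniquely as $\widetilde w+B(\gamma*g)$ with $\widetilde w\in\mathcal N$. We call $g$ the *density* of $w$, and put $\mathfrak m_l(w)=\sum_ii^lg_i$ when this series converges. Lemma 3.1 provides three families of splines.

- Correcting a basis of $\mathcal N$ gives $\Phi_1,\dots,\Phi_{p-1}$ with $\mathcal A\Phi_j(x_i)=0$ for $i\ge0$. By (2.7), their densities lie in $\mathcal S^{-1-\sigma-M}$.
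- For $y\in\mathbb N_0$, the spline $G_y$ with density $g^y_i=\gamma_{y-i}$, $0\le i\le y$, satisfies $\mathcal AG_y(x_i)=\delta_{iy}$ for $i\ge0$.
- By (2.8), there are $\bar e_k$, $0\le k\le q-2$, with density in $\mathcal S^{k-r}$ and $\mathcal A\bar e_k(x_i)=\rho_k(x_i)$ for $i\ge0$.

By item 2, the bounded splines with $\mathcal Aw(x_i)=0$ for all $i\in\mathbb N_0\setminus Y$ form the space

$$
V_Y=\operatorname{span}\{\Phi_1,\dots,\Phi_{p-1},\ G_y\ (y\in Y)\},
$$

of dimension $|Y|+p-1$. Thus $X$ is regular exactly when $w\mapsto\mathcal Aw|_Z$ is bijective on $V_Y$. In that case there is a unique *corrector* $e_k\in\bar e_k+V_Y$ with

$$
\mathcal Ae_k=\rho_k\quad\text{on }X.
$$

Its density lies in $\mathcal S^{k-r}$. Since $m<r-1$, the numbers

$$
\mathfrak m_{kl}(X)=\mathfrak m_l(e_k),\qquad k,l\ge0,\quad k+l\le m,
$$

are well defined. We call a regular pattern *balanced* if they all vanish.

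**Lemma 3.2.** *Let $V\subset\mathbb S_+$ be a space of dimension $D$ whose elements are $O(x^\sigma)$ at infinity. For almost every $Z\in(0,\infty)^D$, no nonzero $w\in V$ has $\mathcal Aw=0$ on $Z$. In particular, for each $Y$, almost every $Z$ gives a regular pattern.*

*Proof.* Let $a_j$ be the jump of $w^{(p)}$ at $j$. On an open cell,

$$
(\mathcal Aw)^{(p+1)}(x)=-c_\alpha\Big(\sum_{j\ge1}a_j|x-j|^{-1-\alpha}+\sum_{l=1}^pw^{(l)}(0^+)\,\partial_x^{p-l}x^{-1-\alpha}\Big).
$$

This expression continues analytically to the upper half-plane. If it vanishes identically, its behaviour at each knot forces all $a_j$ and all $w^{(l)}(0^+)$ to vanish, so $w=0$. Hence $\mathcal Aw$ has only countably many positive zeros when $w\ne0$. Now choose the points one at a time. Almost every choice lowers the dimension of the remaining null space by one. ∎

**Lemma 3.3.** *Let $X$ be regular. Let $\tau=1$, or let $X$ be balanced and $\tau=r$. Then $e_k=\widetilde w+Bc$ with $\widetilde w\in\mathcal N$ and $c\in\mathcal S^a$, where $a<\sigma$ and $a\le\sigma+k-\tau$. Moreover,*

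$$
\Big|h\int e_k(x)\psi(hx)\,\mathrm dx\Big|\le Cn^{\sigma+k-\tau}\|\psi\|_{C^M},\qquad\psi\in C_c^\infty(-1,2). \tag{3.1}
$$

*Proof.* The part $\widetilde w$ contributes $O(h^M)$ to (3.1). Let $g$ be the density of $e_k$. For $\tau=1$, (2.5) gives $a=\max(\sigma-1,\sigma+k-r)$. Then (3.1) follows from the pointwise bound, because $\sigma+k-1>-1$.

If $X$ is balanced, the moments of $g$ of order less than $J=q-2-k$ vanish. Taking partial sums $J$ times, each of which is minus a tail, we get $g=\nabla^Jg'$ with $g'\in\mathcal S^{k-r+J}=\mathcal S^{\alpha-2}$. So $c=\nabla^J(\gamma*g')$ with $\gamma*g'\in\mathcal S^{\sigma+\alpha-2}$. This gives $a=\sigma+k-r$, and $J$ summations by parts give (3.1). ∎

## 4 Stability and error estimates

We now pass from the half-line to the interval.

**Lemma 4.1.** *If $X$ is regular, then for large $n$ and all $w\in\mathbb S_n$,*

$$
\|w\|_\infty\le C\max_{x\in X_n}d(x)^\alpha|\mathcal Aw(x)|.
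$$

*In particular, the collocation matrix is nonsingular.*

*Proof.* Otherwise there are splines $w_n$, with $n\to\infty$, whose largest B-spline coefficient in modulus equals $1$ and for which the maximum on the right tends to zero. Any coefficientwise limit at either end is a bounded element of $\mathbb S_+$ with $\mathcal Aw=0$ on $X$, so it is zero. Hence the coefficients within any fixed distance of the ends tend to zero.

We may therefore discard the boundary B-splines and assume that $w_n=Bc$, with $c_j=\|c\|_\infty=1$ and $D=d(x_j)\to\infty$. The sequence $f*c$ is uniformly bounded on $\mathbb Z$, and it is $o(D^{-\alpha})$ for $|i-j|\le D/2$. Convolving with the coefficients of $1/f^*$ gives

$$
(f^\circ*c)_j=o(D^{-\alpha})+O(D^{-2}).
$$

On the other hand, the coefficients of $f^\circ$ sum to zero, and $-f^\circ_k\asymp|k|^{-1-\alpha}$ for $k\ne0$. Since $c$ vanishes beyond the nearer endpoint,

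$$
(f^\circ*c)_j=\sum_{k\ne0}|f_k^\circ|(c_j-c_{j-k})\ge C^{-1}D^{-\alpha}.
$$

This is a contradiction, because $\alpha<2$. ∎

Let $s$ be smooth. Write $u=\sum_{k=0}^{q-2}v_kx^{\sigma+k}+O(x^{\sigma+q-1})$ at $0$, so that $v_0=v(0)$, and let $v_k'$ be the corresponding coefficients at $1$. Let $e_k^n\in\mathbb S_n$ be $e_k$ with the terms $B_i$, $i\ge n-p$, deleted. Put

$$
W=Q_nU+\sum_{k=0}^{q-2}h^{\sigma+k}\big(v_ke_k^n+v_k'e_k^n(n-\cdot)\big)\in\mathbb S_n. \tag{4.1}
$$

**Proposition 4.2.** *With $X$ and $\tau$ as in Lemma 3.3, we have $\|U_n-W\|_\infty\le Ch^\tau$.*

*Proof.* By Lemma 4.1 and symmetry, it suffices to prove $|\mathcal A(U-W)(x)|\le Ch^\tau x^{-\alpha}$ for $x\in X$ with $x\le n/2$. Put $F=U-\sum_kv_kh^{\sigma+k}\varphi_k$. Since $\mathcal Ae_k(x)=\rho_k(x)$,

$$
\begin{aligned}\mathcal A(U-W)(x)={}&\mathcal A(F-QF)(x)+\mathcal A(QU-Q_nU)(x)\\&+\sum_kh^{\sigma+k}\big(v_k\,\mathcal A(e_k-e_k^n)(x)-v_k'\,\mathcal Ae_k^n(n-x)\big).\end{aligned}
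$$

We have $|F^{(j)}(y)|\le C(hy)^{\sigma+q-1}y^{-j}$ for $0<y\le3n/4$, and for all $y>0$ if $j=0$. Lemma 2.3 with $\ell=x/2$, together with (2.7), bounds the first term by

$$
C(hx)^{\sigma+q-1}x^{-q}\le C(hx)^rx^{-q}=Ch^rx^{-\alpha}.
$$

The second term is $O(n^{-1-\alpha-M})$, by (2.7) at the right endpoint.

Next, Lemma 3.3 and $|\mathcal AB_i(y)|\le C(1+|y-x_i|)^{-1-\alpha}$ give

$$
|\mathcal A(e_k-e_k^n)(y)|\le Cn^{\sigma+k-\tau}d(y)^{-\alpha},\qquad y\in X_n.
$$

This handles the third term. It also handles the fourth when $x$ is a lattice point, because then $\mathcal Ae_k(n-x)=\rho_k(n-x)=O(n^{\sigma+k-r-\alpha})$.

Finally, let $x\in Z$. Take a smooth $\chi$ equal to $1$ on $[0,1/4]$ and supported in $(-1,1/2)$. The function $(1-\chi(h\,\cdot))e_k^n$ is $O(n^{\sigma+k-\tau})$ in $W^{2,\infty}(0,n)$, so (2.1) applies to it. The function $\chi(h\,\cdot)e_k$ contributes $O(n^{\sigma+k-\tau-\alpha})$ at $n-x$, by (3.1) applied to the cut-off kernel. Thus $|\mathcal Ae_k^n(n-x)|\le Cn^{\sigma+k-\tau}$, as required. ∎

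**Theorem 4.3.** *Let $X$ be balanced and $s,\psi\in C^\infty[0,1]$. For large $n$ and all $x\in[0,1]$,*

$$
|u(x)-u_n(x)|\le Ch^r\big(h+\min(x,1-x)\big)^{\alpha/2-r},\qquad\Big|\int_0^1(u-u_n)\psi\Big|\le C_\psi h^r. \tag{4.2}
$$

*Proof.* By Proposition 4.2 we may replace $U_n$ by $W$. Polynomial reproduction gives $|U-Q_nU|\le Ch^\sigma(1+d)^{\sigma-p-1}$. By Lemma 3.3, each corrector term in (4.1) is at most $Ch^\sigma(1+d)^{\sigma-r}$. This proves the first bound.

For the second, extend $\psi$ to an element of $C_c^\infty(-1,2)$. The term $U-Q_nU$ contributes $O(h^M)$, by the moment properties in Section 2.4. The correctors contribute $O(h^r)$, by (3.1) and the bound $e_k-e_k^n=O(n^{\sigma+k-r})$ on $[0,2n]$. ∎

## 5 Construction of the collocation points

It remains to show that balanced patterns exist. There are $N=\frac12(m+1)(m+2)$ conditions, and we meet them by relocating $N$ lattice points at a distance of order $R$ from the origin. In this section $R\to\infty$.

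### 5.1 The residual near a knot

Fix $\zeta>0$ and the knot $z=\lfloor R\zeta\rfloor$. Let $\mathcal L_tF$ be the error at $z+t$ of the polynomial interpolant of $F$ at $M$ lattice points nearest to $z$. If $F$ vanishes at those points, then $\mathcal L_tF=F(z+t)$. Define the real functions

$$
A_j(t)=\mathrm i^{-p-1-j}\,\partial_\theta^j\big(H(\theta,t)-H(\theta,x_0)\big)\big|_{\theta=0},\qquad j=0,1,
$$

and let $\varepsilon(t)=|t|$ for odd $p$ and $\varepsilon(t)=1$ for even $p$.

There is $t_0\in(0,1/4)$ such that, for $0<|t|\le t_0$,

$$
|A_1|\ge c\,\varepsilon,\qquad A_0/A_1\text{ is continuous, odd, nonzero, and tends to }0\text{ as }t\to0. \tag{5.1}
$$

This follows from (2.3). For odd $p$, the function $C_{\lambda-1}$ is even and $C^1$ with a strict maximum at $0$, and $S_\lambda'(0)>0$. For even $p$, we have $C_\lambda(0)>C_\lambda(1/2)$, and $S_{\lambda-1}>0$ on $(0,1/2)$. The last fact is a consequence of

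$$
\sum_{l\ge1}\frac{\sin2\pi lt}{l^a}=\frac{\sin2\pi t}{2\Gamma(a)}\int_0^\infty\frac{y^{a-1}\,\mathrm dy}{\cosh y-\cos2\pi t}.
$$

Put

$$
\kappa=R\,A_0(t)/A_1(t),\qquad\mathcal M_t=R^{p+2}A_1(t)^{-1}\mathcal L_t .
$$

All limits below are uniform over $0<|t|\le t_0$ with $\kappa$ in a bounded set.

We say that sequences $c^R$, supported in $\mathbb N_0$, *converge smoothly to $F$* if $|c_i^R|\le C(1+i/R)^q$ for all $i$ and the following holds for $i/R$ in a neighbourhood of $\zeta$: $c_i^R-F(i/R)\to0$ uniformly, and $R^J\nabla^Jc^R_i$ is bounded for every $J$. By the Arzelà–Ascoli theorem, $R^J\nabla^Jc_i^R\to F^{(J)}(\zeta)$ when $i/R\to\zeta$.

**Lemma 5.1.** *If $c^R$ converges smoothly to $F$, then*

$$
\sum_jc_j^R\,\mathcal M_t\mathcal AB_j=(\kappa+\partial)F^{(p+1)}(\zeta)+o(1).
$$

*Moreover, $\mathcal M_t\mathcal A\widetilde w=o(1)$ for fixed $\widetilde w\in\mathcal N$, and*

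$$
R^{-\sigma-k}\mathcal M_t\rho_k=-(\kappa+\partial)\varphi_k^{(p+1)}(\zeta)+o(1).
$$

*Proof.* For odd $p$, the knot $z$ is an interpolation node and $\mathcal A\phi\in C^1$. So for both parities $k_j=\mathcal L_t\mathcal AB_j$ satisfies

$$
|k_j|\le C\varepsilon(t)(1+|x_j-z|)^{-1-\alpha-M}.
$$

Apply $\mathcal L_t$ to (2.2). Since $H(\theta,\cdot)$ is constant on the lattice,

$$
\sum_jk_je^{\mathrm i\theta(x_j-z-t)}=A_0(\mathrm i\theta)^{p+1}+A_1(\mathrm i\theta)^{p+2}+O(\theta^{p+3}).
$$

Therefore $\sum_jk_jP(x_j)=A_0P^{(p+1)}(z+t)+A_1P^{(p+2)}$ for polynomials $P$ of degree at most $p+2$.

Let $P$ interpolate $c^R$ at $p+3$ lattice points nearest to $z$. Then $|c_j^R-P(x_j)|\le CR^{-p-3}(1+|x_j-z|)^{p+3}$ for all $j$. The remainder thus contributes $O(\varepsilon(t)R^{-p-3})$, and (5.1) gives the first claim.

The second claim follows from (2.7). For the third, cut off $\varphi_k$ at a scale $T\gg R$. Near $z$, the $M$-th derivative of its image under $\mathcal A$ is $O(R^{\sigma+k-\alpha-M})$, uniformly in $T$, so this image is negligible. The coefficients of $R^{-\sigma-k}Q\varphi_k$ converge smoothly to $\varphi_k$. Let $T\to\infty$ and apply the first claim. ∎

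By Lemma 3.2, we can fix a regular pattern $X^0$ with $Y=\emptyset$ whose set $Z^0$ is as close as we like to the $p-1$ boundary Greville points. Let $\widehat G_y$ be $G_y$ plus the combination of the $\Phi_j$ for which $\mathcal A\widehat G_y=0$ on $Z^0$. Define

$$
\mathcal G(\zeta,\eta)=\frac1{\Gamma(\sigma)^2}\int_0^{\min(\zeta,\eta)}(\zeta-\xi)^{\sigma-1}(\eta-\xi)^{\sigma-1}\,\mathrm d\xi .
$$

**Lemma 5.2.** *Let $y=\lfloor R\eta\rfloor$ with $0<\eta\ne\zeta$, and let $l\le m$. Then*

$$
R^{1-\alpha}\mathcal M_t\mathcal A\widehat G_y=(\kappa+\partial_\zeta)\partial_\zeta^{p+1}\mathcal G(\zeta,\eta)+o(1),\qquad R^{-\sigma-l}\mathfrak m_l(\widehat G_y)\to\frac{l!\,\eta^{\sigma+l}}{\Gamma(\sigma+l+1)}.
$$

*Proof.* The coefficients of $G_y$ are $c_i=\sum_{j=0}^{\min(i,y)}\gamma_{i-j}\gamma_{y-j}$. They are $O(R^{\alpha-1})$ by the Cauchy–Schwarz inequality. Estimating directly for $i\le y/2$, we also get $|c_i|\le CR^{\sigma-1}(1+i)^\sigma$ for all $i$. So $\mathcal AG_y=O(R^{\sigma-1})$ on $Z^0$, and the $\Phi_j$ enter $\widehat G_y$ with coefficients $O(R^{\sigma-1})$. By Lemma 5.1 and (2.5), they affect neither limit.

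By Lemma 2.2 and Riemann sums, $R^{1-\alpha}c_i-\mathcal G(i/R,\eta)\to0$ for $i/R$ near $\zeta$. To bound the differences of $c=\gamma*g^y$, cut $\gamma$ smoothly at a small multiple of $R$. Put the differences on $g^y$ for the inner piece, and on the outer piece itself otherwise. This gives $\nabla^Jc_i=O(R^{\alpha-1-J})$. The convergence is therefore smooth, and Lemma 5.1 applies. The second limit is a Riemann sum for $\sum_ii^l\gamma_{y-i}$. ∎

### 5.2 The limit problem

Let $\Pi_m$ be the space of bivariate polynomials of total degree at most $m$. It has dimension $N$. Given $2N$ distinct positive numbers $\eta_\nu,\zeta_\nu$ and a vector $\kappa\in\mathbb R^N$, put

$$
\mathsf G_{\mu\nu}=(\kappa_\mu+\partial_\zeta)\partial_\zeta^{p+1}\mathcal G(\zeta_\mu,\eta_\nu).
$$

When $\mathsf G$ is invertible, define for $P\in\Pi_m$

$$
\Sigma_\kappa(P)=\sum_{\mu,\nu}(\mathsf G^{-1})_{\nu\mu}\,(\kappa_\mu+\partial_\zeta)\big[\zeta^{\sigma-p-1}\eta^\sigma P(\zeta,\eta)\big](\zeta_\mu,\eta_\nu).
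$$

**Lemma 5.3.** *There are such numbers $\eta_\nu,\zeta_\nu$, compact intervals $\Lambda_\nu\not\ni0$, and a basis $P_1,\dots,P_N$ of $\Pi_m$ with the following properties. The matrix $\mathsf G$ is invertible on the box $\prod_\nu\Lambda_\nu$. For each $\mu$, the function $\Sigma_\kappa(P_\mu)$ is positive on one of the two faces $\kappa_\mu\in\partial\Lambda_\mu$ and negative on the other.*

*Proof.* For $\zeta>\eta$ and $J\ge1$,

$$
\partial_\zeta^J\mathcal G=\frac{(\sigma-1)\cdots(\sigma-J)}{\Gamma(\sigma)^2}\int_0^\eta\xi^{\sigma-1}(\zeta-\eta+\xi)^{\sigma-1-J}\,\mathrm d\xi .
$$

Extending the integral to infinity shows that, as $\zeta\downarrow\eta$ and for some $c_*\ne0$,

$$
\partial_\zeta^{p+1}\mathcal G=c_*(\zeta-\eta)^{-\lambda}+O(1),\qquad\partial_\zeta^{p+2}\mathcal G=-\lambda c_*(\zeta-\eta)^{-\lambda-1}+O(1).
$$

Choose nodes $(\eta_\nu,\delta_\nu)\in(0,\infty)^2$ that are unisolvent for $\Pi_m$ and have distinct $\eta_\nu$. For small $\epsilon>0$, set

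$$
\zeta_\nu=\eta_\nu+\epsilon\delta_\nu,\qquad\kappa_\nu=\frac{\lambda+1/\omega_\nu}{\epsilon\delta_\nu},
$$

where $\omega_\nu$ ranges over a compact interval avoiding $0$ and $-1/\lambda$.

Multiplying the operator $\kappa_\mu+\partial_\zeta$ by a nonzero constant, in both $\mathsf G$ and $\Sigma_\kappa$, does not change $\Sigma_\kappa$. So we may replace it by $1+\omega_\mu(\lambda+\epsilon\delta_\mu\partial_\zeta)$. The terms in $\omega_\mu$ then cancel in the leading part of the diagonal. Hence $\mathsf G=c_*\epsilon^{-\lambda}\operatorname{diag}(\delta_\nu^{-\lambda})+O(1)$, and

$$
c_*\epsilon^{-\lambda}\mathsf G^{-1}=\operatorname{diag}(\delta_\nu^\lambda)+O(\epsilon^\lambda).
$$

Write $P(\zeta,\eta)=\widetilde P(\eta,(\zeta-\eta)/\epsilon)$, with $\widetilde P(\eta,\delta)\in\Pi_m$ fixed. The factors multiplying $(\mathsf G^{-1})_{\nu\mu}$ in $\Sigma_\kappa(P)$ are $O(\epsilon^{-m})$, and $\lambda-m>1$. With $\mathcal D=\lambda+\delta\partial_\delta$ and $\mathsf w_\nu=\delta_\nu^\lambda\eta_\nu^{1-\lambda}$, it follows that

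$$
c_*\epsilon^{-\lambda}\Sigma_\kappa(P)=\sum_\nu\mathsf w_\nu\big(\widetilde P+\omega_\nu\mathcal D\widetilde P\big)(\eta_\nu,\delta_\nu)+O(\epsilon).
$$

The operator $\mathcal D$ is invertible on $\Pi_m$. Let $b_\mu$ be the Lagrange basis for the nodes, and take $\widetilde P_\mu=\mathcal D^{-1}b_\mu$. Then

$$
c_*\epsilon^{-\lambda}\Sigma_\kappa(P_\mu)=\mathsf w_\mu(\omega_\mu-\omega_\mu^*)+O(\epsilon),\qquad\omega_\mu^*=-\mathsf w_\mu^{-1}\sum_\nu\mathsf w_\nu\widetilde P_\mu(\eta_\nu,\delta_\nu). \tag{5.2}
$$

We must arrange that $\omega_\mu^*\notin\{0,-1/\lambda\}$. Translate all $\eta_\nu$ by the same $a>0$. The numbers $\widetilde P_\mu(\eta_\nu,\delta_\nu)$ do not change, while the $\mathsf w_\nu$ become linearly independent analytic functions of $a$.

If $\omega_\mu^*=0$ for all $a$, then $\widetilde P_\mu=0$, which is false. If $\omega_\mu^*=-1/\lambda$ for all $a$, then $\lambda\widetilde P_\mu=b_\mu=\mathcal D\widetilde P_\mu$, so $b_\mu$ depends only on $\eta$. This is impossible, since $b_\mu$ would be a nonzero univariate polynomial of degree at most $m$ with $N-1>m$ zeros. Hence some $a$ works for all $\mu$.

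Finally, let each $\omega_\mu$ range over a short interval centred at $\omega_\mu^*$, and fix $\epsilon$ small enough in (5.2). ∎

### 5.3 The main result

**Theorem 5.4.** *Let $p\ge2$ and $1<\alpha<2$. There is a balanced pattern that is obtained from the Greville abscissae by an arbitrarily small perturbation of the first $p-1$ points and by relocating $\frac12(q-1)(q-2)$ further points. For large $n$ the corresponding collocation problem is uniquely solvable, and (4.2) holds for all $s,\psi\in C^\infty[0,1]$.*

*Proof.* Take the data of Lemma 5.3, and put $y_\nu=\lfloor R\eta_\nu\rfloor$ and $z_\nu=\lfloor R\zeta_\nu\rfloor$. By (5.1), for large $R$ there are compact intervals $T_\nu\subset\{0<|t|\le t_0\}$ that $t\mapsto RA_0(t)/A_1(t)$ maps onto $\Lambda_\nu$, with endpoints going to endpoints.

For $t\in\prod_\nu T_\nu$, let $X(t)$ be $X^0$ with each $x_{y_\nu}$ replaced by $z_\nu+t_\nu$, and let $\kappa\in\prod_\nu\Lambda_\nu$ be the image of $t$. For large $R$, no removed point is an interpolation node of any $z_\mu$. So, for functions vanishing at the retained lattice points, collocation at $z_\mu+t_\mu$ is equivalent to applying $\mathcal M_{t_\mu}$ at $z_\mu$.

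The elements of $V_Y$ with $\mathcal Aw=0$ on $Z^0$ are the combinations of the $\widehat G_{y_\nu}$. By Lemma 5.2,

$$
R^{1-\alpha}\mathcal M_{t_\mu}\mathcal A\widehat G_{y_\nu}=\mathsf G_{\mu\nu}+o(1).
$$

Hence $X(t)$ is regular for large $R$ and all $t$ in the box.

Let $e_k^0$ be the correctors of $X^0$. Those of $X(t)$ have the form

$$
e_k=e_k^0+R^{\sigma+k+1-\alpha}\sum_\nu\beta_{k\nu}\widehat G_{y_\nu}.
$$

By Lemma 3.3 with $\tau=1$, the coefficients of $R^{-\sigma-k}e_k^0$ converge smoothly to zero. By Lemma 5.1, the equations at the new points therefore read

$$
\sum_\nu\big(\mathsf G_{\mu\nu}+o(1)\big)\beta_{k\nu}=-(\kappa_\mu+\partial)\varphi_k^{(p+1)}(\zeta_\mu)+o(1).
$$

Using the moments in Lemma 5.2, we obtain

$$
R^{-k-l-1}\mathfrak m_{kl}(X(t))=-c_{kl}\,\Sigma_\kappa(\zeta^k\eta^l)+o(1),\qquad c_{kl}=\frac{l!\,\varphi_k^{(p+1)}(1)}{\Gamma(\sigma+l+1)} .
$$

Here $c_{kl}\ne0$, because $\sigma$ is not an integer.

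Define a linear functional on $\Pi_m$ by $\Sigma_t^R(\zeta^k\eta^l)=-R^{-k-l-1}\mathfrak m_{kl}(X(t))/c_{kl}$. It is continuous in $t$, and $\Sigma_t^R-\Sigma_\kappa\to0$ uniformly. Fix $R$ so large that each $\Sigma_t^R(P_\mu)$ has opposite signs on the two faces $t_\mu\in\partial T_\mu$. The Poincaré–Miranda theorem [12] states that $N$ continuous functions on a box in $\mathbb R^N$ with this sign property have a common zero. At that zero $\Sigma_t^R=0$, so $X(t)$ is balanced. Lemma 4.1 and Theorem 4.3 complete the proof. ∎

**Remark 5.5.** For $p=2$ and $p=3$, at most four and five points, respectively, are moved at each end. For any $p$, the matrix differs from that of [11] in a bounded number of rows, which have bounded Euclidean norm after scaling by $n^{-\alpha}$. So the proof of [11, Theorem 6.5] applies, and the spectral symbol is still $f^{p,\alpha}$.

## 6 Lower bounds

We first record that (4.2) is sharp at the boundary and that the Galerkin method cannot match it. Both facts are known in essence; see [4, 7].

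**Proposition 6.1.** *Let $s$ be smooth with $v(0)\ne0$, and let $n$ be large. Every spline $w$ in the trial space satisfies $\|u-w\|_{L^\infty(0,h)}\ge ch^{\alpha/2}$. The Galerkin solution satisfies $\int s(u-u_n^G)\ge ch$. In particular, for every interval $I\Subset\Omega$ and every nonzero $0\le s\in C_c^\infty(I)$, we have $\|u-u_n^G\|_{L^\infty(I)}\ge ch$.*

*Proof.* On $[0,1]$, $h^{-\sigma}u(hx)$ tends uniformly to $v(0)x^\sigma$, which is not a polynomial. This gives the first bound. For $e=u-u_n^G$, Galerkin orthogonality gives $\int se=|e|_{H^\sigma(\mathbb R)}^2$, with the seminorm normalized as the energy. Morrey's inequality gives $\|e\|_{L^\infty(0,h)}\le Ch^{\sigma-1/2}|e|_{H^\sigma(\mathbb R)}$. Combining the three statements proves the rest. ∎

The next result shows that pollution is also the rule for collocation.

**Theorem 6.2.** *Replace the first $p$ Greville points by $Z\in(0,\infty)^p$. For almost every $Z$ the pattern is regular and has the following property. If $s$ is smooth and $v(0)\ne0$, then for every sufficiently small fixed $x>0$,*

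$$
\liminf_{n\to\infty}\,n\,|u(x)-u_n(x)|>0 .
$$

*Proof.* Here $Y=\{0\}$. The spline $W_0=Q\varphi_0+\bar e_0$ grows like $x^\sigma$, so it is not in $V_Y$. On $\mathbb RW_0\oplus V_Y$, consider the functional $aW_0+w\mapsto\mathfrak m_0(a\bar e_0+w)$. It is nonzero, since $\mathfrak m_0(G_0)=\gamma_0\ne0$. So its kernel has dimension $p$.

Suppose that $X$ is regular and $\mathfrak m_{00}(X)=0$. Then $Q\varphi_0+e_0$ is a nonzero element of this kernel, and $\mathcal A(Q\varphi_0+e_0)=\mathcal A\varphi_0=0$ on $Z$. By Lemma 3.2, almost every $Z$ therefore gives a regular pattern with $\mathfrak m_{00}\ne0$.

Fix $x\in(0,1/2)$. By Proposition 4.2 and Lemma 3.3 with $\tau=1$,

$$
\limsup_{n\to\infty}\,n\,\big|u(x)-u_n(x)+v_0h^\sigma e_0(nx)\big|\le C,
$$

with $C$ independent of $x$. By (2.6), $nh^\sigma e_0(nx)\to\mathfrak m_{00}x^{\sigma-1}/\Gamma(\sigma)$. This limit is unbounded as $x\to0$, which proves the claim. ∎

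The last result allows the moved points to lie anywhere and to depend on $n$ arbitrarily. It assumes no stability.

**Theorem 6.3.** *Let $I\Subset\Omega$ be an open interval and $k\ge0$ an integer. There is $c>0$ with the following property. Suppose that $1\le K\le cn$, and that a set of $n+p-2$ collocation points has a nonsingular matrix and contains at most $K$ points that are not Greville abscissae. Then there is $s\in C^\infty[0,1]$ with $\|s\|_{C^k}\le1$ and*

$$
\|u-u_n\|_{L^\infty(I)}\ge c\,h^rK^{r-\alpha-k}.
$$

*Proof.* The given set, in units of $h$, has at most $K+2p$ points outside $X_n^0$. Let $L=L_0K$, where $L_0\ge2p+2$ is a large integer. Divide the middle third of $nI$ into $L$ intervals of length $\Delta\asymp n/L$. Once $L_0$ is fixed, $\Delta$ is as large as we wish if $c$ is small. On each interval place a translate of $\psi(\cdot/\Delta)$, where $0\ne\psi\in C_c^\infty(0,1)$ is fixed.

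Since $L>K+2p$, there is a nonzero combination $U$ of these bumps whose collocation solution $U_n$ for $X_n^0$ also satisfies the equations at the points outside $X_n^0$. By uniqueness, $U_n$ is the solution for the given set. Normalize the largest coefficient of $U$ in modulus to be $1$. Then $\|u^{(j)}\|_\infty\le C_jL^j$, so $s=\mathcal Au$ is smooth and $\|s\|_{C^k}\le CL^{\alpha+k}$.

Put $e=U_n-Q_0U\in\mathbb S_n$. By Lemma 2.3, at the lattice points of $X_n^0$,

$$
\mathcal Ae=\pm c_fU^{(q)}+O(\Delta^{-q-1}),
$$

and $\mathcal Ae=O(n^{-\alpha-M})$ at the other points of $X_n^0$. Lemma 4.1 then gives $\|e\|_\infty\le CL^\alpha\Delta^{-r}$.

Let $x^*$ be the left end of the interval whose bump has coefficient $1$, and set

$$
\chi_i=\Delta\,\nabla\big[\psi^{(q-1)}\big((x_i-x^*)/\Delta\big)\big].
$$

For large $\Delta$ we have $\big|\sum_i\chi_i\,\mathcal Ae(x_i)\big|\ge c_1\Delta^{1-q}$ with $c_1>0$.

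For a B-spline $w$ at distance $D$ from $x^*$,

$$
\Big|\sum_i\chi_i\,\mathcal Aw(x_i)\Big|\le C\Delta^{-\alpha}(1+D/\Delta)^{-2-\alpha}.
$$

For $D\le3\Delta$ this holds because $(f_j)$ is even, sums to zero and is $O(|j|^{-1-\alpha})$, while $\nabla^2\chi=O(\Delta^{-2})$. For larger $D$ it follows from $\sum_i\chi_i=0$.

Expand $e$ in B-splines, and separate those supported in $nI$ from the others, for which $D\ge L\Delta/2$. We get

$$
c_1\Delta^{1-q}\le C\Delta^{1-\alpha}\|e\|_{L^\infty(nI)}+C\Delta^{1-\alpha}L^{-1-\alpha}\cdot L^\alpha\Delta^{-r}.
$$

The last term equals $C\Delta^{1-q}/L$, and is absorbed when $L_0$ is large. Thus $\|e\|_{L^\infty(nI)}\ge c_2\Delta^{-r}$.

Since $\|U-Q_0U\|_\infty\le C\Delta^{-p-1}$ and $p+1>r$, the error on $I$ is at least $c_3(hL)^r$. Dividing $s$ by $CL^{\alpha+k}$ gives the claim. ∎

**Corollary 6.4.** *Consider uniquely solvable collocation methods, one for each large $n$, that move $n^{o(1)}$ of the Greville abscissae. For every $r'>r$ and every open interval $I\Subset\Omega$, there is $s\in C^\infty[0,1]$ for which $\|u-u_n\|_{L^\infty(I)}$ is not $O(h^{r'})$.*

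*Proof.* Otherwise the uniform boundedness principle in $C^\infty[0,1]$ gives $\|u-u_n\|_{L^\infty(I)}\le Ch^{r'}\|s\|_{C^k}$ for some $k$. This contradicts Theorem 6.3. ∎

## 7 Conclusion and future perspective

For problem (1.1) with smooth data and uniform knots, the best interior order obtainable by moving a bounded number of Greville points is exactly $p+1-\alpha$ for odd $p$ and $p+2-\alpha$ for even $p$. The Galerkin method on the same space, and collocation with generic boundary points, have order at most one in general.

Two limitations should be kept in mind. First, Theorem 5.4 is an existence result. We give no numerical values for the points and no bound on $R$, on the error constants or on the threshold for $n$, all of which may be large. Second, Theorem 6.2 concerns almost every perturbation, and it does not determine the interior order of the unperturbed Greville abscissae for smooth data.

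Computing well-conditioned balanced patterns for low degrees is a natural next step. Advection and reaction terms introduce further singular exponents, and would require additional moment conditions.
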